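# INFERENCE FOR THE REPEATED MEDIAN IN MULTIPLE REGRESSION WITH SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

Siegel's repeated median is studied in linear regression with any number $p$ of parameters and independent symmetric errors. Moving each of its $p$ medians by the number of ranks prescribed by the sign test gives a confidence interval for one coefficient. This interval is valid in finite samples for every design in general position.

For i.i.d. data we then prove root-$n$ consistency, with a contamination bias linear in the fraction of outliers. The assumption is that the direction of the carrier–error vector has a density of bounded variation that is bounded away from zero. This covers regression through the origin on smooth carriers of arbitrary shape with positive density at the origin. The slope in simple regression with smooth carriers is covered as well. Under one more smoothness condition, the wild bootstrap has coverage error bounded by a negative power of $n$. With an intercept, several carriers and light tails, the rate and the bootstrap result are obtained only after a modification of the data.

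*AMS subject classifications.* 62F35, 62J05, 62G15.

*Key words and phrases.* Confidence interval, isoperimetric inequality, multiple regression, repeated median, wild bootstrap.

**1. Introduction.** Let the observations $\mathbf z_i=(\mathbf x_i,y_i)$ obey the linear model

$$y_i=\mathbf x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

with carriers $\mathbf x_i\in\mathbb R^p$. An intercept corresponds to a first coordinate equal to 1. We are interested in $\theta=\lambda^T\beta$ for a unit vector $\lambda$, usually a single coefficient. Any $p$ observations with linearly independent carriers are fitted exactly by one coefficient vector, and we write $h(\mathbf z_1,\dots,\mathbf z_p)$ for its inner product with $\lambda$. Siegel (1982) introduced the estimator

$$\widehat\theta_n=\operatorname*{med}_{i_1}\ \operatorname*{med}_{i_2}\cdots\operatorname*{med}_{i_p}\ h(\mathbf z_{i_1},\dots,\mathbf z_{i_p}),\tag{1.2}$$

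in which the indices are distinct. It is explicit and regression equivariant, and its asymptotic breakdown point is 50%.

The published asymptotic theory known to us concerns simple regression, where $\mathbf x=(1,x)$. For errors with median 0 and density $f$, Hössjer, Rousseeuw and Croux (1994) proved under regularity conditions that the slope satisfies

$$\sqrt n(\widehat\theta_n-\theta)\to_d N(0,\sigma^2),\qquad \sigma^{-1}=2f(0)\,E|x-\operatorname{med}x|.\tag{1.3}$$

Hössjer, Rousseeuw and Ruts (1995) treated the intercept, and Adrover and Zamar (2004) studied the maximum bias.

The 1994 paper leaves two problems. It asks how (1.2) behaves in higher dimensions. It also shows that (1.3) is a poor approximation: for Gaussian data $\sigma^2=2.467$, whereas the simulated value is still 1.861 at $n=40{,}000$. The proof of (1.3) rests on a formula for the sign of the inner median. For $p\ge3$ and general carriers we know of no such formula, and the methods of this paper do not use one.

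We assume symmetric errors, which may be heteroscedastic, and obtain three results. In Section 2 every median in (1.2) is moved up or down by $j$ ranks, which gives statistics $\widehat\theta_j^{\,+}$ and $\widehat\theta_j^{\,-}$. For every $p$ and every design in general position,

$$P\big(\widehat\theta_j^{\,-}\le\theta\le\widehat\theta_j^{\,+}\big)\ge1-2P\big(\mathrm{Bin}(n,\tfrac12)\ge\lceil n/2\rceil+j\big).\tag{1.4}$$

Thus the critical value is that of the sign test, however many nuisance parameters there are. In simple regression the interval is asymptotically the one based on (1.3).

Our main result (Theorem 3.1) bounds the length of these intervals. It implies that

$$\widehat\theta_n-\theta=O_p\big(n^{-1/2}+\varepsilon\big)\tag{1.5}$$

when a small fraction $\varepsilon$ of the data is replaced arbitrarily. In Section 4 we show that the quantiles $q^*(\alpha)$ of the wild bootstrap satisfy

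$$\sup_{0<\alpha<1}\big|P\big(\widehat\theta_n-\theta\le q^*(\alpha)\big)-\alpha\big|=O(n^{-\gamma}),\qquad \gamma=\frac1{20(p+1)}.\tag{1.6}$$

For (1.5) and (1.6), $p$ is fixed and the data are i.i.d. The line spanned by $(\mathbf x,e)$ must have a density of bounded variation. Except for the slope in simple regression, this density must also be bounded away from zero. One further smoothness condition is used for (1.6). No symmetry or ellipticity of the carriers is needed.

The lower bound is mild in regression through the origin, but with an intercept it demands heavy tails. Section 5 shows how light-tailed models with an intercept can be brought under the theorems at an arbitrarily small cost in breakdown point. We do not prove (1.5) or (1.6) for the unmodified estimator in such models when $p\ge3$, and we do not assert a limit law in general.

Exact inference in regression has a large literature.

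- Coudin and Dufour (2009) and Csáji, Campi and Weyer (2015) use signs to construct regions for the whole vector $\beta$, from which intervals follow by projection.
- Lei and Bickel (2021) and Wen, Wang and Wang (2022) test one coefficient under exchangeable errors.
- Derumigny, Girard and Guyonvarch (2025) combine finite-sample validity with asymptotic exactness under moment conditions. Xie, Gao and Lafferty (2025) allow contamination of the errors.
- Kuchibhotla, Balakrishnan and Wasserman (2024) turn median-unbiased estimators into intervals by splitting the sample.

We too start from median unbiasedness, but apply the isoperimetric inequality of Harper (1966) to the undivided sample. For a location parameter this returns the sign-test interval, whose robustness was studied by Yohai and Zamar (2004). The wild bootstrap goes back to Wu (1986) and Liu (1988).

**2. Repeated order statistics.** The $k$th median in (1.2) is taken over $n_k=n-k+1$ numbers. For an integer $0\le j\le(n-p-1)/2$, define $\widehat\theta_j^{\,+}$ by using instead, for every $k$, the number of rank $\lfloor n_k/2\rfloor+1+j$ from the bottom. Define $\widehat\theta_j^{\,-}$ by using the same rank from the top. Following the convention of Hössjer, Rousseeuw and Croux (1994), we take $\widehat\theta_n=\widehat\theta_0^{\,+}$. By equivariance we put $\beta=0$ in all proofs.

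THEOREM 2.1. *Suppose that any $p$ of the $\mathbf x_i$ are linearly independent and that, given the carriers, the errors are independent and symmetric about $0$. Then $P(\widehat\theta_j^{\,+}<\theta)$ and $P(\widehat\theta_j^{\,-}>\theta)$ are both at most*

$$P\big(\mathrm{Bin}(n,\tfrac12)\ge\lceil n/2\rceil+j\big)\le e^{-2j^2/n}.\tag{2.1}$$

*If up to $m$ observations are replaced, in any way that may depend on the data, the same bound holds for $\widehat\theta_{j+m}^{\,\pm}$ computed from the altered sample. Here $h$ may be defined arbitrarily on singular tuples.*

PROOF. If two samples $S$ and $S'$ differ in at most $m$ observations, then

$$\widehat\theta_{j+m}^{\,+}(S')\ge\widehat\theta_j^{\,+}(S),\qquad \widehat\theta_{j+m}^{\,-}(S')\le\widehat\theta_j^{\,-}(S).\tag{2.2}$$

To prove the first inequality, compare the intermediate results at tuples $(i_1,\dots,i_k)$ of unchanged indices, for $k=p,\dots,0$. They agree for $k=p$. At each further step, all but $m$ entries of the list for $S'$ are at least the corresponding entries for $S$, and the extra $m$ ranks make up for the others. The second inequality is analogous.

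Condition on the carriers and the $|e_i|$. We may write $e_i=\xi_i|e_i|$ with $\xi$ uniform on $\{-1,1\}^n$. Let $A=\{\xi;\ \widehat\theta_0^{\,+}\ge0\}$. Since
$$\widehat\theta_0^{\,+}(-\xi)=-\widehat\theta_0^{\,-}(\xi)\ge-\widehat\theta_0^{\,+}(\xi),$$
the set $A$ contains at least half of the cube. By (2.2), $\widehat\theta_j^{\,+}\ge0$ at every point within Hamming distance $j$ of $A$.

Harper's theorem states that if $|A|\ge\sum_{i\le k}\binom ni$, then at least $\sum_{i\le k+j}\binom ni$ points lie within distance $j$ of $A$. Taking $k=\lceil n/2\rceil-1$ gives the binomial bound, and Hoeffding's inequality gives the exponential one. The lower endpoint follows by reflection, and the last assertion from (2.2). □

For a location parameter, odd $n$ and continuous errors, the binomial bound is attained. Theorem B.1 shows that it is attained asymptotically by the slope in simple regression.

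To study the length of the interval, we fix a threshold $t$ and ask at which rank the statistic crosses it. Let $K$ be a measure of mass at most 1, and let $\varphi$ be measurable with values in $[0,1]$. Denote by $\operatorname{lev}_K\varphi$ the unique $r\in[0,1]$ with
$$K(\varphi>r)\le r\le K(\varphi\ge r).$$
This is the integral of Sugeno (1974). With $\|K-K'\|=\sup_A|K(A)-K'(A)|$, it satisfies

$$\operatorname{lev}_K\varphi\ge u\iff K(\varphi\ge u)\ge u,\tag{2.3}$$

$$|\operatorname{lev}_K\varphi-\operatorname{lev}_{K'}\varphi'|\le\max\big(\|K-K'\|,\ \sup|\varphi-\varphi'|\big).\tag{2.4}$$

For a tuple $I$ of distinct indices, let $K_{n,I}$ give mass $1/n$ to each observation outside $I$. Starting from the indicator $\widehat\varphi_p=1\{h\le t\}$ on $p$-tuples, put
$$\widehat\varphi_{k-1}(I)=\operatorname{lev}_{K_{n,I}}\widehat\varphi_k(I,\cdot),\qquad \widehat r(t)=\widehat\varphi_0 .$$
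Let $U_m$ be (1.2) with every median replaced by the $m$th smallest value. Applying (2.3) $p$ times gives

$$U_m\le t\iff\widehat r(t)\ge m/n.\tag{2.5}$$

The kernel depends on an observation only through the line that it spans in $\mathbb R^{p+1}$. Let $\mathbb P$ be the projective space of these lines, with the angular metric and the uniform probability measure $\mu$. For a probability measure $K$ on $\mathbb P$ and nonzero vectors $\mathbf a,\mathbf b$, define

$$\begin{aligned}\varphi_p(\mathbf z_1,\dots,\mathbf z_p)&=1\{\det(\mathbf z_1,\dots,\mathbf z_p,\mathbf a)\det(\mathbf z_1,\dots,\mathbf z_p,\mathbf b)\le0\},\\ \varphi_{k-1}(\mathbf z_1,\dots,\mathbf z_{k-1})&=\operatorname{lev}_K\varphi_k(\mathbf z_1,\dots,\mathbf z_{k-1},\cdot),\qquad r(K;\mathbf a,\mathbf b)=\varphi_0.\end{aligned}\tag{2.6}$$

Thus $\varphi_p$ records whether the hyperplane spanned by the $\mathbf z_i$ meets the segment from $\mathbf a$ to $\mathbf b$. For $\mathbf a=(\lambda,t)$ and $\mathbf b=(\mathbf 0,-1)$, the product of the determinants is $(h-t)\det(\mathbf x_1,\dots,\mathbf x_p)^2$. Hence

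$$r(K,t)=r\big(K;(\lambda,t),(\mathbf 0,-1)\big)\tag{2.7}$$

is the population version of $\widehat r(t)$. Increasing $t$ by $s$ replaces $\mathbf a$ by $\mathbf a-s\mathbf b$, which prolongs the segment in $\mathbb P$ at the end $\mathbf a$.

An invertible matrix $\Gamma$ acts on $\mathbb P$, and $\Gamma K$ denotes the image of $K$. We call $K$ *$\Lambda$-regular* if

$$\|\Gamma K-K\|\le\Lambda\|\Gamma-\mathrm{Id}\|\quad\text{for all invertible }\Gamma,\tag{2.8}$$

with the operator norm on the right. Such a measure has a density of bounded variation (Theorem A.1).

LEMMA 2.1. *Let $K$ be $\Lambda$-regular.*

(i) *Replacing $K$ by $K'$ changes each $\varphi_k$ by at most $\|K-K'\|$.*

(ii) *The $\varphi_k$ are unchanged when $\mathbf a$ and $\mathbf b$ are exchanged or multiplied by positive numbers. They are also unchanged when one matrix $\Gamma$ is applied to $K$, $\mathbf a$, $\mathbf b$ and the arguments.*

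(iii) *If $\mathbf a$ and $\mathbf b$ are nonnegative combinations of $\mathbf a'$ and $\mathbf b'$, then passing to $\mathbf a',\mathbf b'$ does not decrease any $\varphi_k$.*

(iv) *$r(K;\mathbf a,-\mathbf b)=1-r(K;\mathbf a,\mathbf b)$.*

(v) *Let $p\ge2$ and $\mathbf z\notin\operatorname{span}(\mathbf a,\mathbf b)$, and let $\pi$ be the orthogonal projection onto $\mathbf z^\perp$. Then $\pi K$ is $\Lambda$-regular and $\varphi_1(\mathbf z)=r(\pi K;\pi\mathbf a,\pi\mathbf b)$.*

(vi) *For $k<p$, the function $\varphi_k(\mathbf z_1,\dots,\mathbf z_{k-1},\cdot)$ is locally Lipschitz outside $E=\operatorname{span}(\mathbf z_1,\dots,\mathbf z_{k-1},\mathbf a,\mathbf b)$, with gradient at most $2\Lambda/\operatorname{dist}(\cdot,E)$.*

(vii) *$|r(K,t')-r(K,t)|\le\Lambda|t'-t|$.*

PROOF. Parts (i)–(iii) hold for $\varphi_p$ and pass through the recursion, by (2.4) and monotonicity. For (iv), changing the sign of $\mathbf b$ turns $\varphi_p$ into $1-\varphi_p$ almost everywhere, and $\operatorname{lev}_K(1-\varphi)=1-\operatorname{lev}_K\varphi$.

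For (v), expand both determinants along $\mathbf z$. A map of $\mathbf z^\perp$, extended so as to fix $\mathbf z$, commutes with $\pi$, and this gives the regularity.

For (vi), let $\mathbf z,\mathbf z'$ be nearby unit vectors and let $\mathbf u$ be the component of $\mathbf z$ orthogonal to $E$. The matrix $\Gamma=\mathrm{Id}+(\mathbf z'-\mathbf z)\mathbf u^T/|\mathbf u|^2$ fixes $E$ pointwise and sends $\mathbf z$ to $\mathbf z'$. By (i) and (ii), the values at $\mathbf z$ and $\mathbf z'$ differ by at most $\Lambda|\mathbf z'-\mathbf z|/|\mathbf u|$. Part (vii) follows in the same way from the map $(\mathbf x,y)\mapsto(\mathbf x,y+(t'-t)\lambda^T\mathbf x)$. □

**3. Root-$n$ consistency.** From now on $K$ is the distribution of the line spanned by $(\mathbf x,e)$, unless stated otherwise. Two conditions are used throughout.

(S) The vectors $(\mathbf x_i,e_i)$ are i.i.d. and nonzero, and $(\mathbf x,-e)$ has the same distribution as $(\mathbf x,e)$.

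(V) $K$ is $\Lambda$-regular for some finite $\Lambda$.

We also need one of the following two.

(L) $K\ge\mu/\Lambda$.

(L′) The model is simple regression and $\theta$ is the slope. The variables $x$ and $e$ are independent, $e$ has a positive continuous density $f$, and $x$ has a density $g$ that is positive and continuous near its median.

Section 5 gives sufficient conditions in terms of ordinary densities. Put
$$\Delta=n^{-1/2-\gamma},$$
with $\gamma$ as in (1.6). The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-C\exp(-n^c)$.

THEOREM 3.1. *Assume* (S), (V) *and either* (L) *or* (L′). *Then w.o.p.*

$$\widehat\theta_j^{\,+}-\widehat\theta_j^{\,-}\le C\Big(\frac jn+\Delta\Big)\qquad\text{for all }0\le j\le cn.\tag{3.1}$$

*Moreover, let $1\le u\le cn$ and $0\le\varepsilon\le c$. With probability at least $1-2e^{-u}-C\exp(-n^c)$, every sample $S'$ obtained by replacing at most $\varepsilon n$ observations satisfies*

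$$|\widehat\theta_n(S')-\theta|\le C\Big(\sqrt{u/n}+\varepsilon\Big).\tag{3.2}$$

In view of (2.5), we must show that $\widehat r$ increases at a linear rate, down to scales below $n^{-1/2}$. There are two obstacles.

The first is already present for $r$. If an observation is close to the vertical direction $\mathbf b$, all fits through it are steep, and a change of $t$ hardly affects them. We cannot rule out that the outer median is decided by such observations. They do, however, respond strongly when the segment is prolonged at the end $\mathbf b$. We therefore prolong the two ends by $Ts$ and $s$, so that every relevant observation gains a multiple of the geometric mean $\sqrt T\,s$. The second prolongation can then be undone at a cost of order $s$ (Lemma 3.1).

The second obstacle is that the sampling error of $\widehat r$ is as large as the increments we want to detect. We remove it by conditioning on the cells of a fine partition. Up to $O(\Delta)$, the function $\widehat r$ equals the population function of a random but regular measure (Lemma 3.3).

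LEMMA 3.1. *For every $p$, $\Lambda$ and $0<\varepsilon<1/2$ there is $c>0$ with the following property. Let $K$ be any $\Lambda$-regular probability measure with $K\ge\mu/\Lambda$, and let $\mathbf a,\mathbf b$ be unit vectors with $\varepsilon\le r(K;\mathbf a,\mathbf b)\le1-\varepsilon$. Then*

$$r(K;\mathbf a-s\mathbf b,\mathbf b)\ge r(K;\mathbf a,\mathbf b)+c\min(s,1),\qquad s\ge0.\tag{3.3}$$

PROOF. Write $r=r(K;\mathbf a,\mathbf b)$. By (2.3) and Lemma 2.1(iv), the product measure $K^p$ satisfies
$$K^p(\varphi_p=1)\ge r^p,\qquad K^p(\varphi_p=0)\ge(1-r)^p.$$
On the other hand, $\mu^p(\varphi_p=1)$ is the angle between $\mathbf a$ and $\mathbf b$ divided by $\pi$. The densities of the measures $K^p$ are uniformly integrable by Theorem A.1(i), so this angle is bounded away from $0$ and $\pi$. After applying a matrix with bounded norm and bounded inverse, and enlarging $\Lambda$, we may assume that $\mathbf a$ and $\mathbf b$ are orthonormal.

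We use induction on $p$. For $p=1$, $r$ is the mass of the arc from $\mathbf a$ to $\mathbf b$. The prolongation adds an arc of length $\arctan s$, and (3.3) follows from $K\ge\mu/\Lambda$. Now let $p\ge2$ and write $\varphi=\varphi_1$.

*Step 1.* We claim that, for some $\kappa\in(0,1]$ depending only on $p,\Lambda,\varepsilon$,

$$K(\varphi\ge r-u)\ge r+\kappa u,\qquad 0<u\le\varepsilon/2.\tag{3.4}$$

This is clear if $K(\varphi<r-u)<\varepsilon/2$. Otherwise, by uniform integrability, both $\{\varphi<r-u\}$ and $\{\varphi\ge r\}$ have $\mu$-measure at least $2c_0$, for a constant $c_0>0$.

Remove from $\mathbb P$ a closed tubular neighborhood, of measure $c_0$, of the projective line through $\mathbf a$ and $\mathbf b$. The remainder $\Omega$ is a connected smooth domain; for $p=2$ it is a disk. By Lemma 2.1(vi), $|\nabla\varphi|\le C$ on $\Omega$. The function
$$\chi=\min\{1,(\varphi-r+u)_+/u\}$$
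takes each of the values 0 and 1 on a subset of $\Omega$ of measure at least $c_0$. The $L^1$ Poincaré inequality therefore gives
$$c\le\int_\Omega|\nabla\chi|\,d\mu\le\frac Cu\,\mu(r-u<\varphi<r).$$
Together with $K\ge\mu/\Lambda$ and $K(\varphi\ge r)\ge r$, this proves (3.4).

*Step 2.* Let $c_1$ be the constant of the lemma for $p-1$, $\Lambda$ and $\varepsilon/2$. For $T\ge1$ and $s>0$ put
$$\mathbf a'=\mathbf a-Ts\,\mathbf b,\qquad \mathbf b'=\mathbf b-s\,\mathbf a,\qquad u=\tfrac12c_1\sqrt T\,s.$$
Take $s$ so small that $Ts\le1/2$ and $u\le\varepsilon/2$. Then $\mathbf a$ and $\mathbf b$ are positive combinations of $\mathbf a'$ and $\mathbf b'$. Let $\varphi'$ be the function $\varphi_1$ for the pair $\mathbf a',\mathbf b'$. We claim that, for $\mathbf z\notin\operatorname{span}(\mathbf a,\mathbf b)$,

$$\varphi(\mathbf z)\ge r-u\ \Longrightarrow\ \varphi'(\mathbf z)\ge r+u.\tag{3.5}$$

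If $\varphi(\mathbf z)>1-\varepsilon/2$, this follows from $\varphi'\ge\varphi$. Otherwise $\varphi(\mathbf z)\in[\varepsilon/2,1-\varepsilon/2]$. The projection $\pi$ of Lemma 2.1(v) maps $\mu$ to the uniform measure, so the induction hypothesis applies to $\pi K$, at either end of the projected segment. Put $\tau=|\pi\mathbf b|/|\pi\mathbf a|$. Applying the hypothesis to the pairs $(\mathbf a',\mathbf b)$ and $(\mathbf a,\mathbf b')$, and then using Lemma 2.1(iii), we get
$$\varphi'(\mathbf z)\ge\varphi(\mathbf z)+c_1\min\{1,\max(Ts\tau,\ s/\tau)\}\ge\varphi(\mathbf z)+c_1\sqrt T\,s .$$
This proves (3.5). By (3.4), (3.5) and (2.3),

$$r(K;\mathbf a',\mathbf b')\ge r+\kappa u.\tag{3.6}$$

*Step 3.* The matrix $\Gamma=\mathrm{Id}-s\,\mathbf a(\mathbf b+Ts\,\mathbf a)^T$ is invertible, fixes $\mathbf a'$ and sends $\mathbf b$ to $\mathbf b'$. It satisfies $\|\Gamma-\mathrm{Id}\|\le2s$. Lemma 2.1(i) and (ii) yield

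$$r(K;\mathbf a',\mathbf b)\ge r(K;\mathbf a',\mathbf b')-2\Lambda s.\tag{3.7}$$

Fix $T$ so large that $\kappa c_1\sqrt T/2\ge2\Lambda+1$. Then $r(K;\mathbf a-Ts\mathbf b,\mathbf b)\ge r+s$ for all $s$ up to a positive constant. Monotonicity in $s$ gives (3.3). □

In the rest of this section the assumptions of Theorem 3.1 are in force. The reflection $e\mapsto-e$ preserves $K$ and $(\lambda,0)$, and reverses $(\mathbf 0,-1)$. By Lemma 2.1(ii) and (iv),

$$r(K,0)=\tfrac12.\tag{3.8}$$

LEMMA 3.2. *For every $\Lambda'$ there is $c>0$ such that every $\Lambda'$-regular probability measure $K'$ with $|dK'/dK-1|\le c$ satisfies*

$$r(K',t')-r(K',t)\ge c(t'-t),\qquad -c\le t\le t'\le c.\tag{3.9}$$

PROOF. By (3.8) and Lemma 2.1(i) and (vii), $r(K',t)\in[1/4,3/4]$ when $c$ is small. Under (L) we also have $K'\ge\mu/(2\Lambda)$, and Lemma 3.1 applies. The case (L′) is treated in Appendix B. □

We now construct the partition, taking $n$ large. Let
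$$\rho=1/\lceil n^{1/(4p+4)}\rceil .$$
Cut the facets of $[-1,1]^{p+1}$ into cubes of side $\rho$ and project these to $\mathbb P$. This gives at most $C\rho^{-p}$ cells, whose boundaries lie in at most $C/\rho$ hyperplanes. If $\mathbf z$ and $\Gamma\mathbf z$ lie in different cells, then $\mathbf z$ is within $C\|\Gamma-\mathrm{Id}\|$ of one of these hyperplanes. By Theorem A.1(ii), every $4\Lambda$-regular $Q$ therefore satisfies

$$Q(\mathbf z\text{ and }\Gamma\mathbf z\text{ lie in different cells})\le C\|\Gamma-\mathrm{Id}\|/\rho .\tag{3.10}$$

The same theorem shows that each cell has $K$-mass at most $C\rho$. Merge all cells of mass below $\rho^{p+1}$, together with one further cell, into a single cell $D_0$. Call the others $D_1,D_2,\dots$. Then

$$K(D_l)\ge\rho^{p+1}\ \text{ for all }l,\qquad K(D_0)\le C\rho.\tag{3.11}$$

LEMMA 3.3. *Let $Q$ be $4\Lambda$-regular with $\|Q-K\|\le\rho^{p+1}/2$. For an i.i.d. sample of size $n$ from $Q$, let $N_l$ be the number of observations in $D_l$, and put*
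$$\widetilde Q=\sum_l\frac{N_l}n\,Q(\cdot\mid D_l).$$
*Then w.o.p., uniformly in $Q$, the following hold.*

(i) *$|d\widetilde Q/dQ-1|\le\rho$, and $\widetilde Q$ is $\Lambda'$-regular, where $\Lambda'$ depends only on $p$ and $\Lambda$.*

(ii) *$\sup_{|t|\le1}|\widehat r(t)-r(\widetilde Q,t)|\le C\Delta$.*

PROOF. Write $\omega=d\widetilde Q/dQ$. By (3.11) and Bernstein's inequality [Pollard (1984), Appendix B], $|\omega-1|>\rho$ on a given cell with probability at most $2\exp(-cn\rho^{p+3})$. Since $n\rho^{p+3}\ge c\sqrt n$, the first claim holds w.o.p. For any set $A$,
$$\Gamma\widetilde Q(A)-\widetilde Q(A)=\int1_A(\Gamma\mathbf z)\{\omega(\mathbf z)-\omega(\Gamma\mathbf z)\}\,dQ(\mathbf z)+\int1_A\,\omega\,d(\Gamma Q-Q).$$
Both terms are $O(\|\Gamma-\mathrm{Id}\|)$, the first by (3.10) and $|\omega-1|\le\rho$. This proves (i).

Condition on the cell of every observation, and assume (i). The observations remain independent, and their average distribution is $\widetilde Q$. For a bounded function $\psi$, let $v(\psi)$ be the average of the conditional variances of the $\psi(\mathbf z_i)$. We first show that every Lipschitz function $\psi:\mathbb P\to[0,1]$ satisfies

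$$v(\psi)\le C\rho\Big(1+\int|\nabla\psi|\,d\widetilde Q\Big).\tag{3.12}$$

Let $q=d\widetilde Q/d\mu$. Let a bar denote the $\mu$-average over $D_l$, and put $c_l=\overline{\psi q}/\bar q\in[0,1]$. The contribution of $D_l$ to $v(\psi)$ is at most
$$\int_{D_l}|\psi-c_l|\,q\,d\mu\le\int_{D_l}|\psi q-\overline{\psi q}|\,d\mu+\int_{D_l}|q-\bar q|\,d\mu .$$
For $l\ge1$, the Poincaré inequality on a cube bounds the right side by $C\rho$ times the sum of the variations of $\psi q$ and $q$ in the interior of $D_l$. The total variation of $q$ is bounded by Theorem A.1(i), and that of $\psi q$ exceeds it by at most $\int|\nabla\psi|\,d\widetilde Q$. The cell $D_0$ contributes at most $C\rho$. Summing gives (3.12).

Let $\varphi_k$ be the functions (2.6) that define $r(\widetilde Q,t)$. Fix $t$, $k$ and a tuple $I$ of $k-1$ indices. Condition also on the observations $\mathbf z_I$, and put $\varphi=\varphi_k(\mathbf z_I,\cdot)$. There is a union $E$ of at most two hyperplanes outside which $\varphi$ is locally Lipschitz with $|\nabla\varphi|\le C/\operatorname{dist}(\cdot,E)$. For $k<p$ this is Lemma 2.1(vi), while $\varphi_p$ is locally constant outside two hyperplanes.

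For a level $u$, put
$$A^-=\{\varphi\ge u\},\qquad A^+=\{\varphi>u-\Delta\},\qquad W=\widetilde Q(A^+\setminus A^-),$$
and define
$$\psi=\min\Big\{1,\frac{(\varphi-u+\Delta)_+}{\Delta}\Big\}\,\min\Big\{1,\Big(\frac{\operatorname{dist}(\cdot,E)}{\sqrt\rho}-1\Big)_+\Big\}.$$
By Theorem A.1(ii), $\psi$ differs from the indicator of either $A^+$ or $A^-$ on a set of $\widetilde Q$-mass at most $W+C\sqrt\rho$, and
$$\int|\nabla\psi|\,d\widetilde Q\le C+\frac{CW}{\Delta\sqrt\rho}.$$
Since $\Delta\le\sqrt\rho$, it follows from (3.12) that

$$v(1_{A^\pm})\le C\sqrt\rho\,(W+\Delta)/\Delta.\tag{3.13}$$

We have no upper bound on $W$, but none is needed, because a deviation of size $W$ is absorbed by a change of level of size $\Delta$. Indeed, the conditional mean of $K_{n,I}(A^\pm)$ is within $p/n\le\Delta/2$ of $\widetilde Q(A^\pm)$. Bernstein's inequality and (3.13) give
$$P\big(|K_{n,I}(A^\pm)-\widetilde Q(A^\pm)|>W+\Delta\big)\le2\exp\big(-cn\Delta^2/\sqrt\rho\big),$$
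and $n\Delta^2/\sqrt\rho\ge n^{1/(40p+40)}$. Hence w.o.p.
$$K_{n,I}(\varphi>u-\Delta)\ge\widetilde Q(\varphi\ge u)-\Delta,\qquad K_{n,I}(\varphi\ge u)\le\widetilde Q(\varphi>u-\Delta)+\Delta.$$
Use the first inequality at $u=\varphi_{k-1}(\mathbf z_I)$ and the second at $u=\varphi_{k-1}(\mathbf z_I)+\Delta$. The result is

$$\big|\operatorname{lev}_{K_{n,I}}\varphi_k(\mathbf z_I,\cdot)-\varphi_{k-1}(\mathbf z_I)\big|\le\Delta.\tag{3.14}$$

By a union bound, (3.14) holds w.o.p. for all $k$, all $I$ and all $t\in[-1,1]\cap n^{-1}\mathbb Z$. The functions $\widehat\varphi_p$ and $\varphi_p$ agree on the sample almost surely. Backward induction with (2.4) gives $|\widehat r(t)-r(\widetilde Q,t)|\le p\Delta$ at these $t$. The monotonicity of $\widehat r$ and Lemma 2.1(vii) extend the bound to all $|t|\le1$. □

LEMMA 3.4. *Let $K'$ be $\Lambda'$-regular with $|dK'/dK-1|\le\rho$. For large $n$, the function $r(K',\cdot)$ has a Lipschitz inverse $t(\cdot)$ on a fixed neighborhood of $1/2$. For any sample with $\sup_{|t|\le1}|\widehat r(t)-r(K',t)|\le C\Delta$,*

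$$\widehat\theta_j^{\,\pm}=t\Big(\frac12\pm\frac jn\Big)+O(\Delta),\qquad 0\le j\le cn.\tag{3.15}$$

*All constants are uniform in $K'$ and in the sample.*

PROOF. The function $r(K',\cdot)$ is continuous and nondecreasing. It satisfies (3.9), and $|r(K',0)-1/2|\le\rho$ by (3.8). This gives the inverse.

For $m/n$ near $1/2$ and a large constant $C'$, (3.9) implies
$$\widehat r\big(t(m/n)-C'\Delta\big)<m/n\le\widehat r\big(t(m/n)+C'\Delta\big).$$
By (2.5), $|U_m-t(m/n)|\le C'\Delta$. Finally, $\widehat\theta_j^{\,\pm}$ lies between two statistics $U_m$ with $m=n/2\pm j+O(1)$. □

PROOF OF THEOREM 3.1. Apply Lemma 3.3 with $Q=K$, and Lemma 3.4 with $K'=\widetilde K$. Since $t(\cdot)$ is Lipschitz, (3.1) follows.

For (3.2), let $j=\lceil\sqrt{nu/2}\,\rceil+\lfloor\varepsilon n\rfloor$, and compute $[\widehat\theta_j^{\,-},\widehat\theta_j^{\,+}]$ from the uncontaminated sample. By Theorem 2.1 this interval contains $\theta$ with probability at least $1-2e^{-u}$. By (2.2) it contains every $\widehat\theta_n(S')$. Its length is bounded by (3.1). □

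**4. The sampling distribution.** The error in (3.15) is polynomially smaller than $n^{-1/2}$, although no linearization has been made. This suggests approximating the law of $\widehat\theta_n$ by resampling.

Let $P_{\mathbf d}$ be the distribution of $(\mathbf x,e-\mathbf x^T\mathbf d)$. We add the following condition.

(F) For $|\mathbf d|\le1$,
$$\int\big(\sqrt{dP_{\mathbf d}}-\sqrt{dP_{\mathbf 0}}\big)^2+\Big\|\frac{P_{\mathbf d}+P_{-\mathbf d}}2-P_{\mathbf 0}\Big\|\le\Lambda|\mathbf d|^2 .$$

Let $\widetilde\beta$ be any regression equivariant estimator such that

$$P\big(|\widetilde\beta-\beta|>n^{-1/2}\log n\big)=O(n^{-2}).\tag{4.1}$$

Under (L), the vector of repeated medians qualifies by (3.2).

Under (L′), one can use $\widehat\theta_n$ together with the intercept $\operatorname{med}_i(y_i-\widehat\theta_nx_i)$. Indeed, by (3.2) the slope error is at most $\delta=C\sqrt{(\log n)/n}$ outside an event of probability $O(n^{-2})$. Applying (V) on $\{x\ge0\}$ and on $\{x<0\}$ gives $P(e+\delta|x|\le u)\ge1/2+cu-2\Lambda\delta$ for small $u>0$. Hoeffding's inequality at $u=\frac12n^{-1/2}\log n$, together with the mirror image of this bound, yields (4.1).

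Draw independent uniform signs $\xi_1,\dots,\xi_n$. Let $\widehat\theta^*$ be the repeated median of the points $(\mathbf x_i,\xi_i(y_i-\mathbf x_i^T\widetilde\beta))$, and let $q^*(\alpha)$ be its lower $\alpha$-quantile given the data.

THEOREM 4.1. *Assume the conditions of Theorem* 3.1, (F) *and* (4.1).

(i) *With probability $1-O(1/n)$, the law of $\sqrt n\,\widehat\theta^*$ given the data is within Lévy distance $Cn^{-\gamma}$ of the law of $\sqrt n(\widehat\theta_n-\theta)$ given $(\mathbf x_i,|e_i|)_{i\le n}$.*

(ii) $\displaystyle\sup_{0<\alpha<1}\big|P\big(\widehat\theta_n-\theta\le q^*(\alpha)\big)-\alpha\big|\le Cn^{-\gamma}$.

Let $\widehat\theta(\mathbf d)$ be the repeated median of the sample
$$S(\mathbf d)=\big\{(\mathbf x_i,\ \xi_i(e_i-\mathbf x_i^T\mathbf d))\big\}.$$
Then $\widehat\theta^*=\widehat\theta(\widetilde\beta-\beta)$. By (S), the law of $\widehat\theta(\mathbf 0)$ given the data is exactly that of $\widehat\theta_n-\theta$ given $(\mathbf x_i,|e_i|)_{i\le n}$. The theorem therefore rests on the following comparison.

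LEMMA 4.1. *With probability $1-O(n^{-3})$,*
$$\sup_{|\mathbf d|\le n^{-1/2}\log n}|\widehat\theta(\mathbf d)-\widehat\theta(\mathbf 0)|\le C\Delta .$$

PROOF. First fix $\mathbf d$. By (S), the sample $S(\mathbf d)$ is i.i.d. from $(P_{\mathbf d}+P_{-\mathbf d})/2$. The corresponding measure $Q$ on $\mathbb P$ is the average of two sheared copies of $K$, so it is $4\Lambda$-regular. By (F), $\|Q-K\|\le\Lambda(\log n)^2/n$. Thus Lemma 3.3 applies to both $S(\mathbf d)$ and $S(\mathbf 0)$. Let $N_l'$ and $N_l$ be their cell counts, and $\widetilde Q$ and $\widetilde K$ the associated measures.

Each point of $S(\mathbf d)$ is the image of the matching point of $S(\mathbf 0)$ under one of two matrices at distance $|\mathbf d|$ from the identity. By (3.10), $N_l'-N_l$ is a sum of $n$ i.i.d. variables with values in $\{0,\pm1\}$ and variance at most $C|\mathbf d|/\rho$. By Bernstein's inequality, it deviates from its mean by more than $n\rho^p\Delta$ with probability at most
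$$2\exp\big(-c\rho^{2p+1}n^{1/2-2\gamma}/\log n\big)\le2\exp\big(-cn^{1/(4p+4)-2\gamma}/\log n\big).$$
There are at most $C\rho^{-p}$ cells, so w.o.p.
$$\frac1n\sum_l|N_l'-N_l|\le C\Delta+2\|Q-K\|\le C\Delta .$$
In addition, $N_l/n\le2K(D_l)$ w.o.p., and
$$\sum_lK(D_l)\,\|Q(\cdot\mid D_l)-K(\cdot\mid D_l)\|\le4\|Q-K\|.$$
Hence $\|\widetilde Q-\widetilde K\|\le C\Delta$ w.o.p. By Lemmas 2.1(i) and 3.3, the functions $\widehat r$ of both samples are then within $C\Delta$ of $r(\widetilde K,\cdot)$ on $[-1,1]$. Lemma 3.4 gives $|\widehat\theta(\mathbf d)-\widehat\theta(\mathbf 0)|\le C\Delta$ w.o.p.

It remains to make this uniform in $\mathbf d$. Rescale each $(\mathbf x_i,e_i)$ to unit length, which changes no fit. For a $p$-tuple $I$ with carrier matrix $X_I$, the kernel is a Lipschitz function of $\mathbf d$ with constant $C/|\det X_I|$.

The number $|\det X_I|$ is a product of $p$ distances, each from one observation to the span of the preceding ones and $(\mathbf 0,1)$. By Theorem A.1(ii), $P(|\det X_I|\le u^p)\le Cu$. Taking $u=n^{-p-3}$ shows that, with probability $1-O(n^{-3})$, the function $\widehat\theta(\cdot)$ is Lipschitz with constant $Cn^{p(p+3)}$. A union bound over a grid of mesh $n^{-p(p+3)-1}$ finishes the proof. □

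PROOF OF THEOREM 4.1. Let $G^*$ and $G^\circ$ be the distribution functions of $\widehat\theta^*$ and $\widehat\theta(\mathbf 0)$ given the data, and put $\delta=C\Delta$. By Lemma 4.1, (4.1) and Markov's inequality, with probability $1-O(1/n)$,

$$G^\circ(t-\delta)-\frac1n\le G^*(t)\le G^\circ(t+\delta)+\frac1n\qquad\text{for all }t.\tag{4.2}$$

This proves (i).

For (ii), it suffices by monotonicity to take $2/n\le\alpha\le1-2/n$. Let $q^\circ$ be the quantile function of $G^\circ$. Then (4.2) implies
$$q^\circ(\alpha-1/n)-\delta\le q^*(\alpha)\le q^\circ(\alpha+1/n)+\delta.$$
Put $Z=\widehat\theta_n-\theta-q^*(\alpha)$. Since $G^\circ$ is the conditional distribution function of $\widehat\theta_n-\theta$,

$$P(Z\le\delta)\ge\alpha-C/n,\qquad P(Z<-\delta)\le\alpha+C/n.\tag{4.3}$$

Now replace each $e_i$ by $e_i-3\delta\,\mathbf x_i^T\lambda$. The residuals do not change, so $Z$ decreases by $3\delta$. By the Hellinger bound in (F), the law of the sample changes by at most $C\sqrt n\,\delta$ in total variation. Therefore
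$$P(Z<2\delta)-P(Z<-\delta)\le Cn^{-\gamma}.$$
Together with (4.3), this proves (ii). □

REMARK. Theorem 4.1 covers the bivariate Gaussian model in which Hössjer, Rousseeuw and Croux (1994) observed the slow convergence to (1.3). We have not tried to optimize $\gamma$, and the theorem gives no numerical guarantee at a particular sample size.

**5. The assumptions on the carrier distribution.** Consider first regression through the origin. Suppose that $(\mathbf x,e)$ has a Lebesgue density $k$ with

$$\int|\mathbf v|\,|\nabla k(\mathbf v)|\,d\mathbf v<\infty.\tag{5.1}$$

The gradient may be a measure, so jumps are allowed. Differentiating the transformed density along the segment from $\mathrm{Id}$ to $\Gamma$ proves (2.8) for the law of $(\mathbf x,e)$ itself, and hence for $K$. Condition (L) holds as soon as $k$ is bounded below near the origin, because every line passes through that point.

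For errors independent of the carriers, (F) holds if $E|\mathbf x|^2<\infty$, $f$ has finite Fisher information and $f'$ has bounded variation. For example, $\mathbf x$ may follow any finite mixture of log-concave densities, one of which has the origin in the interior of its support. The errors may be normal, logistic, Laplace, or Student with more than one degree of freedom.

Next suppose that there is an intercept. Let $k$ now be the density of the vector $\mathbf w\in\mathbb R^p$ formed by the nonconstant carriers and the error. Multiplying $(\mathbf x,e)$ by an independent standard normal variable $\zeta$ does not change its line. A direct computation shows that the density of $\zeta(\mathbf x,e)$ satisfies (5.1), so that (V) holds, if

$$\int\big\{(1+|\mathbf w|)\,k(\mathbf w)+(1+|\mathbf w|^2)\,|\nabla k(\mathbf w)|\big\}\,d\mathbf w<\infty.\tag{5.2}$$

Condition (L) now reads $k(\mathbf w)\ge c(1+|\mathbf w|^2)^{-(p+1)/2}$. It holds if the model contains an arbitrarily small multivariate Cauchy component, and adding such a component preserves (S), (V) and (F). It fails for Gaussian data. Under (5.2), it can be enforced in either of two ways.

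The first is to apply the estimator, without intercept, to the differences of disjoint pairs of observations. If the errors are independent of the carriers, the differences satisfy (S) even when the original errors are skewed. Their density is the convolution of $k$ with its reflection, which is lower semicontinuous and positive at the origin. The breakdown point drops to 25%.

The second, for symmetric errors, costs less. Fix a small $\eta>0$. Let each row of the working sample be, with probability $1-\eta$, an unused observation. Otherwise let it be $\zeta\mathbf z+\zeta'\mathbf z'$, with two unused observations and independent standard normal $\zeta,\zeta'$. These rows follow (1.1) and satisfy (S). For rows of the second kind, the density of $(\mathbf x,e)$ is the convolution square of an even density, which again gives (L). The asymptotic breakdown point is at least $1/(2+2\eta)$.

In both cases (V) is preserved, and so is (F) when it holds, because linear maps commute with convolution. Theorems 3.1 and 4.1 thus apply to the modified data in every dimension.

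For the unmodified estimator with an intercept, $p\ge3$ and light tails, Theorem 2.1 and Lemma 3.3 remain valid. What is missing is the deterministic inequality (3.9), the only place where (L) or (L′) enters the proof of Theorem 3.1. We do not know whether it holds in that case.

## APPENDIX A

We record the two facts about regular measures used above. The embedding theorem, the product rule and the Poincaré inequality for functions of bounded variation can be found in Ambrosio, Fusco and Pallara (2000), Chapter 3.

THEOREM A.1. *Let $K$ be a $\Lambda$-regular probability measure on $\mathbb P$. The following hold with $C$ depending only on $p$ and $\Lambda$.*

(i) *$K$ has a density with respect to $\mu$ whose total variation and $L^{p/(p-1)}$-norm are at most $C$. For $p=1$ this is the $L^\infty$-norm.*

(ii) *$K(\operatorname{dist}(\cdot,E)\le u)\le Cu$ for every hyperplane $E$ and every $u>0$.*

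PROOF. Let $X$ be the vector field generated by a skew-symmetric matrix of norm 1. Applying (2.8) to its flow gives
$$\Big|\int X\psi\,dK\Big|\le2\Lambda\sup|\psi|$$
for every smooth $\psi$. Finitely many such fields span all tangent spaces. So the first derivatives of $K$ are measures of bounded mass, and $K$ has a density of bounded variation. The embedding theorem gives the norm bound.

For (ii) we may take $u\le1/2$ and lift $K$ to the sphere. Let $w$ be the coordinate along a unit normal of $E$, so that $|\nabla w|^2=1-w^2$. Choose a smooth nondecreasing $\psi$ with $\psi'=1$ on $[-u,u]$ and $|\psi|\le2u$. By (i), the $K$-integral of
$$\operatorname{div}\big(\psi(w)\nabla w\big)=\psi'(w)(1-w^2)-p\,w\,\psi(w)$$
is $O(u)$. The last term is also $O(u)$, and the first is at least $\frac34\,1\{|w|\le u\}$. □

## APPENDIX B

This appendix concerns the slope in simple regression. Let $G$ and $F$ be the distribution functions of $x$ and $e$. After translating $x$, both have median 0. We identify observations with points $(x,y)$ of the plane and put
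$$B(x,y)=2\big(G(x)-\tfrac12\big)\big(F(y)-\tfrac12\big).$$
For the measure $K$ and $t=0$, the function $\varphi_1$ equals $\frac12-B$.

PROOF OF LEMMA 3.2 UNDER (L′). Apply the shear $y\mapsto y-tx$, so that $\mathbf a=(0,1,0)$ and $\mathbf b=(0,0,-1)$. Denote the sheared measure again by $K'$. It is regular with a bounded constant, it satisfies $\|K'-K\|\le Cc$, and its density is at least $\frac12g(x)f(y+tx)$. Write $r=r(K';\mathbf a,\mathbf b)$. The value $\varphi(\mathbf z)=\varphi_1(\mathbf z)$ is the $K'$-probability that the slope from $\mathbf z$ to a random point is nonpositive.

Choose $\delta\le1$ so that $g$ is bounded below on $[-2\delta,2\delta]$. Choose $\varepsilon>0$ so that $|B|\ge4\varepsilon$ whenever $|x|\ge\delta$ and $|y|\ge\delta$. For small $c$, Lemma 2.1(i) gives
$$|\varphi-\tfrac12+B|\le\varepsilon,\qquad |r-\tfrac12|\le\varepsilon .$$
We follow the three steps of Lemma 3.1.

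On the square $[-2\delta,2\delta]^2$, the function $\varphi$ is Lipschitz and the density of $K'$ is bounded below. We have $\varphi\ge r$ on one corner square of side $\delta$, and $\varphi\le r-2\varepsilon$ on another. The Poincaré inequality gives (3.4) for $K'$ and $u\le\varepsilon$.

Passing to $\mathbf a',\mathbf b'$ adds to $\varphi(\mathbf z)$ the probability that the slope from $\mathbf z=(x,y)$ to a random point $(x',y')$ lies in $(0,Ts]\cup[1/s,\infty)$. Suppose that $|\varphi(\mathbf z)-r|\le\varepsilon$. Then $|x|<\delta$ or $|y|<\delta$. Let $Y\ge2$, and assume $Ts\le1/2$ and $Ys\le\delta$.

If $|y|\le Y$, let $x'$ range over whichever of $[\delta,2\delta]$ and $[-2\delta,-\delta]$ is farther from $x$. The slope lies in $(0,Ts]$ for all $y'$ in an interval of length $\delta Ts$ adjacent to $y$. The added probability is at least $c_YTs$, where $c_Y>0$ depends on $Y$.

If $|y|>Y$, then $|x|<\delta$. For each $|y'|\le1$, the slope is at least $1/s$ for all $x'$ in an interval of length $Ys/2$ adjacent to $x$. The added probability is at least $c_2Ys$, where $c_2>0$ does not depend on $Y$.

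Given $M$, choose first $Y$ and then $T$ so that both bounds exceed $2Ms$. For small $s$, (3.5) and (3.6) then hold with $u=Ms$. For $M$ large, (3.7) gives $r(K';\mathbf a-Ts\mathbf b,\mathbf b)\ge r+s$, and (3.9) follows. □

Finally, we show that the interval of Theorem 2.1 is asymptotically not conservative in this model. The proof uses the logarithmic concentration near the origin found by Hössjer, Rousseeuw and Croux (1994).

THEOREM B.1. *In simple regression with i.i.d. data, let $x$ and $e$ be independent. Suppose that $G$ is continuous with a unique median and that $E|x|<\infty$. Suppose that $F$ has median $0$ and a bounded continuous density with $f(0)>0$. If $2j/\sqrt n\to u<\infty$, then, with $\sigma$ as in* (1.3),
$$\sqrt n\big(\widehat\theta_j^{\,\pm}-\widehat\theta_n\big)\to_p\pm u\sigma .$$

PROOF. Fix $\tau$ and put $t=\tau/\sqrt n$. Let $K_n$ be the empirical measure. Define the double wedge
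$$A(\mathbf z,t)=\{(x',y');\ (x'-x)(y'-y-t(x'-x))\le0\}$$
and the process
$$Z_n(\mathbf z)=\sqrt n\,\{K_n(A(\mathbf z,t))-K(A(\mathbf z,0))\}.$$
Then

$$\widehat\varphi_1(i)=\tfrac12-B(\mathbf z_i)+n^{-1/2}Z_n(\mathbf z_i)-n^{-1}.\tag{B.1}$$

Double wedges form a Vapnik–Chervonenkis class, so their empirical process is bounded in probability and asymptotically equicontinuous [Pollard (1984), Chapter VII]. Also,
$$\frac{\partial}{\partial t}K(A(\mathbf z,t))=\int|x'-x|\,f(y+t(x'-x))\,dG(x').$$
It follows that
$$Z_n(\mathbf 0)=V_n+\frac{\tau}{2\sigma}+o_p(1),$$
where $V_n=\sqrt n\{K_n(A(\mathbf 0,0))-\frac12\}$ does not depend on $\tau$. It also follows that, given $\varepsilon>0$, there are $\delta$ and $M$ such that for large $n$, with probability at least $1-\varepsilon$,
$$\sup_{|\mathbf z|\le\delta}|Z_n(\mathbf z)-Z_n(\mathbf 0)|\le\varepsilon,\qquad |Z_n(\mathbf z)|\le M(1+|x|)\ \text{ for all }\mathbf z.$$

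Put $r_0=\frac12+n^{-1/2}(Z_n(\mathbf 0)-3\varepsilon)$. On this event, (B.1) gives $\widehat\varphi_1(i)\ge r_0$ whenever $\mathbf z_i$ belongs to the nonrandom set
$$\{|\mathbf z|\le\delta,\ B\le\varepsilon/\sqrt n\}\ \cup\ \{|\mathbf z|>\delta,\ B\le-2M(1+|x|)/\sqrt n\}.$$
Since $G(x)$ and $F(e)$ are independent and uniform, and $E|x|<\infty$, this set has probability at least
$$\tfrac12+cn^{-1/2}\log n-O(n^{-1/2}).$$
Its empirical frequency therefore exceeds $r_0$ with probability tending to 1, and then $\widehat r(t)\ge r_0$ by (2.3). The upper bound is obtained in the same way. Hence
$$\sqrt n\big(\widehat r(\tau/\sqrt n)-\tfrac12\big)=V_n+\frac{\tau}{2\sigma}+o_p(1).$$
By monotonicity, this holds uniformly for bounded $\tau$. Inverting it by means of (2.5) gives
$$\sqrt n\,\widehat\theta_j^{\,\pm}=-2\sigma V_n\pm u\sigma+o_p(1).$$
Subtracting the case $j=0$ completes the proof. □
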